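# Boltzmann Rationality, Causal Entropy, and Catastrophic Misspecification in Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse Reinforcement Learning (IRL) recovers a reward function from a policy by means of a behavioural model. The two standard models of noisy behaviour are Boltzmann rationality and maximal causal entropy (MCE). They generate the same set of policies, so an observed policy cannot tell us which of them applies. In this paper, we ask what happens if the wrong one is chosen, while the environment is known exactly. We show that an MCE learner which observes a Boltzmann-rational demonstrator can infer a reward whose optimal policies are *worst possible* under the true reward. We also determine exactly when this can happen: the discount factor must exceed a critical value, which is approximately $0.760$ for two actions and $0.677$ for three, and which tends to $1/2$ as the number of actions grows. The opposite mistake never produces a policy that is worse than acting at random. For both mistakes, we derive the exact worst-case regret at every finite horizon, and discounted guarantees with optimal exponents. Finally, we locate the critical horizon to within a factor of two for every pair of models in a much wider class, in which Boltzmann rationality is the only model that never fails in this way.

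## 1 Introduction

This section motivates our question, relates it to earlier work, and outlines our results.

### 1.1 Background and Context

An IRL algorithm tries to determine what an agent wants by observing how it acts (Ng and Russell, 2000). Since real agents make mistakes, the algorithm needs a model of those mistakes. Most algorithms assume either that the agent is *Boltzmann-rational* (Ramachandran and Amir, 2007), or that it *maximises causal entropy* (Ziebart, 2010). Both models apply a softmax function to a $Q$-function. They differ only in whether that $Q$-function is optimal or soft.

Skalse and Abate (2024) find close parallels between these models. Each determines the reward up to potential shaping and $S'$-redistribution. Each recovers the true ordering of policies if its temperature is misspecified, and fails to do so under any other misspecification. This suggests a question which their analysis leaves open: *how robust are the two models to each other?*

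Of all forms of misspecification, this might seem to be among the mildest. The transition function and discount factor are correct, the data is unlimited, and the demonstrator follows a textbook model. It is also hard to avoid, since both models fit any full-support policy perfectly. We will see that it can nevertheless cause the largest possible error, and that it matters which way round the mistake is made.

### 1.2 Related Work

We use the framework of Skalse and Abate (2024). They give necessary and sufficient conditions for each standard model to be robust to misspecification, and prove strong negative results for a misspecified transition function or discount factor. Those negative results rely on an unfavourable choice among the rewards that fit the data. In our setting, all rewards that fit the data have the same policy ordering, so no inductive bias can help. Armstrong and Mindermann (2018) and Hong et al. (2023) show that adversarially chosen behavioural models can cause large errors. We instead fix both models in advance.

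The usual bound on the bias of entropy regularisation (see, e.g., Geist et al., 2019) carries over to our problem. It limits the loss in return to $\log|\mathcal A|/(\beta(1-\gamma))$, where $\beta$ is the demonstrator's temperature parameter. To our knowledge, this is the best guarantee available from existing work. It is vacuous whenever it exceeds the range of attainable returns. Our guarantees hold at every temperature.

Some related effects have been observed before. Kostrikov et al. (2019) and Knox et al. (2024) find that offsets in a learnt reward can make an agent seek or avoid termination, and our examples use this mechanism. Zhang et al. (2025) construct environments in which entropy regularisation misleads policy optimisation. Laidlaw et al. (2023) study acting greedily with respect to the uniform policy, which is a limiting case of one of our learners. Milli and Dragan (2019) find an asymmetry in robustness between literal and pedagogic models of humans. None of these works gives a threshold or a sharp bound for the pair of models considered here.

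We also borrow several tools. General backup operators are due to Littman and Szepesvári (1996), the log-mean-exp backup is the *mellowmax* of Asadi and Littman (2017), and Chan et al. (2021) model irrationality by modifying the Bellman update. Lemma 2 is a form of the standard inversion of softmax policies (Hotz and Miller, 1993; Cao et al., 2021; van der Laan et al., 2026). Our threshold is the reciprocal of a joint spectral radius (Rota and Strang, 1960), which we certify with an invariant polytope (see Guglielmi and Protasov, 2013).

### 1.3 Contributions and Structure of This Article

Section 3 places both models in a common class, and defines what it means for IRL to fail catastrophically. Section 4 determines which pairs of models in this class can fail in this way, and at roughly which horizon. Section 5 contains our main result, which gives the exact critical discount factor for the two standard models. Section 6 gives sharp bounds on regret. Appendix A contains two examples, and Appendix B contains all proofs.

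## 2 Technical Background

Here we fix our notation and recall the facts that we need.

### 2.1 Reinforcement Learning

An *environment* consists of finite sets of states $\mathcal S$ and actions $\mathcal A$, a transition function $\tau$, an initial state distribution $\mu_0$, and a discount factor $\gamma\in(0,1)$. We assume that all states are reachable, and write $m=|\mathcal A|\geq2$. We call $\tau$ *trivial* if $\tau(s,a)$ never depends on $a$.

Since $\tau$ is known, we identify each reward function with its expectation $R(s,a)$ over the next state. For $V:\mathcal S\to\mathbb R$, we write $\tau V(s,a)=\mathbb E_{S'\sim\tau(s,a)}[V(S')]$. The expected discounted return of a stationary policy $\sigma$ is $J(\sigma)$, and $R$ is *trivial* if $J$ is constant. The optimal value functions are $V^\star$ and $Q^\star$, and the *gap* of an action is
$$\delta(s,a)=V^\star(s)-Q^\star(s,a)\geq0.$$
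An action is *optimal* if its gap is zero, and a policy is *optimal* if it only takes optimal actions. A policy maximises $J$ if and only if it only takes optimal actions in the states that it visits.

*Potential shaping* replaces $R$ by $R+\gamma\tau\Phi-\Phi$ for some $\Phi:\mathcal S\to\mathbb R$. This shifts $J$ by a constant (Ng et al., 1999). We write $R_1\equiv R_2$ if two rewards differ by potential shaping and positive scaling. For example, $R\equiv-\delta$.

### 2.2 Inverse Reinforcement Learning

The Boltzmann-rational policy with temperature parameter $\beta>0$ satisfies $\pi(a\mid s)\propto\exp(\beta Q^\star(s,a))$. The MCE policy with weight $\alpha>0$ satisfies $\pi(a\mid s)\propto\exp(Q^{\mathrm S}(s,a)/\alpha)$, where $Q^{\mathrm S}=R+\gamma\tau V^{\mathrm S}$ and $V^{\mathrm S}(s)=\alpha\log\sum_a\exp(Q^{\mathrm S}(s,a)/\alpha)$.

Skalse and Abate (2024) call a model *OPT-robust* to misspecification with a different model if the learnt reward always has the same optimal policies as the true reward. They call it *$\epsilon$-robust* if the two rewards are always within distance $\epsilon$. They also require that the assumed model can fit the data, and that it succeeds when it is correctly specified. By Lemma 2 below, both requirements hold for all our models.

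Distances are measured by their standard STARC metric $d^{\mathrm{STARC}}_{\tau,\gamma}$, which takes values in $[0,1]$. It is invariant under $\equiv$, it is continuous on pairs of non-trivial rewards, and it equals $1$ only if $R_1\equiv-R_2$.

## 3 New Definitions and Formalisms

We begin by isolating the one respect in which the two standard models differ.

**Definition 1.** A *backup* is a monotone function $f:\mathbb R^{\mathcal A}\to\mathbb R$ such that $f(0)=0$ and $f(x+c\mathbf 1)=f(x)+c$ for all $c\in\mathbb R$. The *softmax model* with backup $f$ and parameter $\beta>0$ maps $R$ to the policy $\pi(a\mid s)\propto\exp Q(s,a)$, where
$$Q=\beta R+\gamma\tau V,\qquad V(s)=f(Q(s,\cdot)).$$

Every backup satisfies $\min x\leq f(x)\leq\max x$ and is non-expansive in the supremum norm, so $Q$ exists and is unique. Intuitively, $f$ describes how well the agent expects its future choices to go. Boltzmann rationality uses the most optimistic backup, $f=\max$. The MCE model uses $\beta=1/\alpha$ and
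$$\operatorname{lme}(x)=\log\Big(\frac1m\sum_a e^{x_a}\Big),$$
where the factor $1/m$ only shifts $Q$ by a constant.

**Lemma 2.** *Let $\pi$ be a full-support policy. The softmax model with backup $f$ and parameter $\beta$ maps $R$ to $\pi$ if and only if $\beta R$ differs by potential shaping from*
$$R^\pi_f(s,a)=\log\pi(a\mid s)-f(\log\pi(\cdot\mid s)).$$

Thus, if the demonstrator uses the backup $g$ and the learner assumes the backup $f$, then the true reward is equivalent to $R^\pi_g$ and the learnt reward $R_H$ is equivalent to $R^\pi_f$. The temperature assumed by the learner plays no role.

**Definition 3.** Fix a learner's backup $f$ and a demonstrator's backup $g$. An *instance* consists of an environment, a non-trivial true reward $R$, and a demonstrator's parameter $\beta$. A *learner policy* is any policy that maximises the expected return under $R_H$. With $J$ computed under $R$, let
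$$\operatorname{range}(R)=\max J-\min J,\qquad \operatorname{gain}(\sigma)=J(\sigma)-\min J.$$
The *regret* of $\sigma$ is $1-\operatorname{gain}(\sigma)/\operatorname{range}(R)$. An instance is a *catastrophe* if every learner policy has regret $1$.

In a catastrophe, maximising the learnt reward minimises the true reward. We use the term *MCE learner* for the case where $f=\operatorname{lme}$ and $g=\max$, and *Boltzmann learner* for the opposite case.

For the MCE learner, Lemma 2 gives
$$R_H\equiv u-\delta\equiv R+u,\qquad u(s)=-\frac1\beta\log\Big(\frac1m\sum_ae^{-\beta\delta(s,a)}\Big).\tag{1}$$
Let $\bar\delta(s)$ be the mean gap in state $s$. Then
$$0\leq u(s)\leq\min\{\bar\delta(s),\ \beta^{-1}\log m\},\qquad u\to\bar\delta\ \text{ as }\beta\to0.\tag{2}$$
By Jensen's inequality, $u(s)<\bar\delta(s)$ unless all gaps in $s$ are zero.

In other words, the MCE learner invents a bonus for states in which mistakes are costly. A Boltzmann-rational demonstrator does not avoid such states, because it expects to make no mistakes there. An MCE agent would avoid them, so the learner concludes that they must be rewarding.

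## 4 Misspecification Between Softmax Models

In this section, we first examine the existing notions of robustness, and then ask which pairs of models admit catastrophes.

### 4.1 Equivalence Relations and Metrics

The two standard models are interchangeable only if actions have no effect on future states.

**Proposition 4.** *If $\tau$ is trivial, then the Boltzmann-rational and MCE models infer the same policy ordering from every full-support policy. Otherwise, neither is OPT-robust to misspecification with the other.*

Two softmax models never infer exactly opposite rewards, but they can come arbitrarily close to doing so.

**Proposition 5.**

1. *For each environment there is an $\epsilon<1$ such that $d^{\mathrm{STARC}}_{\tau,\gamma}(R^\pi_f,R^\pi_g)\leq\epsilon$ for all backups $f,g$ and all full-support $\pi$.*
2. *If $f\neq g$, then there are $\tau$, $\mu_0$ and $\pi$ such that the regrets of any policy under $R^\pi_f$ and under $R^\pi_g$ sum to $1+O(1-\gamma)$ as $\gamma\to1$, uniformly over policies.*

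The first part says that any two distinct softmax models are $\epsilon$-robust to each other for some $\epsilon<1$. The second part says that no method which is uncertain between two backups can guarantee a regret below $1/2$ in all environments.

### 4.2 Necessary and Sufficient Conditions

Write $\operatorname{span}(x)=\max x-\min x$. We measure how far the learner underestimates the demonstrator's optimism by
$$\Delta(f,g)=\sup_{x\text{ non-constant}}\frac{g(x)-f(x)}{\operatorname{span}(x)}\leq1.$$

**Theorem 6.** *Suppose the learner assumes the backup $f$ and the demonstrator uses the backup $g$. Let $h=\gamma/(1-\gamma)$.*

1. *If $h\,\Delta(f,g)<1$, then no instance with discount $\gamma$ is a catastrophe.*
2. *If $h\,\Delta(f,g)>2$, then there is a catastrophe with discount $\gamma$ and three states.*

*In particular, catastrophes are impossible at every discount if and only if $f\geq g$ pointwise.*

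Overestimating the demonstrator's optimism therefore never causes a catastrophe. Underestimating it, by however little, allows one at horizons of order $1/\Delta$.

**Corollary 7.** *The maximum is the only backup that a learner can assume without admitting a catastrophe for some softmax demonstrator. Moreover, every learner policy of the Boltzmann learner has at least the return of the uniformly random policy.*

## 5 The Critical Discount Factor

For the MCE learner, we can close the gap in Theorem 6. Define
$$\gamma_m=\begin{cases}\Big(\dfrac{5-\sqrt{17}}2\Big)^{1/3}&\text{if }m=2,\\[2ex]\Big(\dfrac{7-\sqrt{37}}2\Big)^{1/2}&\text{if }m=3,\\[2ex]\dfrac{2m-1-\sqrt{4m^2-8m+1}}2&\text{if }m\geq4.\end{cases}$$

| $m$ | 2 | 3 | 4 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\gamma_m$ | 0.7597 | 0.6772 | 0.6277 | 0.5949 | 0.5418 | 0.5 |

**Theorem 8.** *Consider the MCE learner with $m$ actions.*

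1. *If $\gamma\leq\gamma_m$, then every learner policy in every instance has regret less than $1$.*
2. *If $\gamma>\gamma_m$, then there is a catastrophe with deterministic transitions and at most four states.*

Let us explain where these constants come from. Two quantities matter in each state. The first is the difference $Z$ between the best and the worst true value. The second is the amount $W$ by which the bonus $u$ inflates the optimal value. We can follow these backwards along the learner's trajectory.

Suppose the learner's action is *free*, meaning that its gap is zero. The other actions can have gaps as large as $Z$ without becoming worse than the learner's eventual fate. Those gaps generate a bonus, which increases $W$. Alternatively, the learner can be made to *pay* a gap of up to $W$ in order to reach that bonus, which increases $Z$. With $\lambda=1-1/m$, these two steps act on $(Z,W)^\top$ through the matrices
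$$F=\begin{pmatrix}1&0\\ \lambda&1\end{pmatrix},\qquad P=\begin{pmatrix}1&1\\ 2\lambda-1&\lambda\end{pmatrix}.$$

A catastrophe is possible exactly when this feedback can outgrow the discount. The fastest growth rate of products of $F$ and $P$ turns out to be $\kappa_m=1/\gamma_m$. It is attained by repeating $FFP$ when $m=2$, $FP$ when $m=3$, and $P$ when $m\geq4$.

The instances that we construct for Theorem 8 have very noisy demonstrators. This is not needed at longer horizons.

**Proposition 9.** *For the MCE learner, every catastrophe satisfies*
$$\operatorname{range}(R)\leq\frac{\log m}{\beta(1-\gamma)}.$$
*Conversely, let $\eta\in(0,1)$. For all $\gamma$ sufficiently close to $1$, there is a catastrophe with four states whose range is at least $1-\eta$ times this bound. Its demonstrator takes an optimal action with probability at least $1-\eta$ in every state, and has regret at most $(m-1)\,m^{-(1-\eta)/(1-\gamma)}$.*

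The learner can thus have regret $1$ while the demonstrator's regret is exponentially small in the horizon.

## 6 Regret Bounds

We next ask how much of the attainable return each learner is guaranteed to keep. None of the bounds in this section depends on the temperature or on the number of states.

### 6.1 Discounted Environments

**Theorem 10.** *Fix $m$ and $\gamma$, and consider instances with $|R|\leq1$. Let*
$$p=\frac{\log(1/\gamma)}{\log(\gamma_m/\gamma)}\ \text{ for the MCE learner with }\gamma<\gamma_m,\qquad p=\frac{\log(m/\gamma)}{\log(1/\gamma)}\ \text{ for the Boltzmann learner}.$$
*In each case there is a $c>0$, depending only on $m$ and $\gamma$, such that every learner policy $\sigma$ satisfies*
$$\operatorname{gain}(\sigma)\geq c\cdot\operatorname{range}(R)^p.$$
*In each case no smaller exponent is possible, even for deterministic environments.*

The exponent of the MCE learner diverges as $\gamma$ approaches $\gamma_m$. On the other hand, it is the smaller of the two exponents when $\gamma$ is sufficiently small.

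### 6.2 Finite Horizons

Say that an instance has *horizon $T$* if every possible trajectory is in an absorbing state with zero reward from time $T$ onwards. Let $v=(1,\lambda)^\top$ and
$$K_T=\max_{M_1,\dots,M_{T-1}\in\{F,P\}}(1,0)\,M_1\cdots M_{T-1}\,v.$$

**Theorem 11.** *Fix $m$, $\gamma$, and $T\geq2$. The supremum of the regret, over all instances with horizon $T$ and all learner policies, is*
$$1-\frac1{K_T}\ \text{ for the MCE learner},\qquad 1-\frac1{m^{T-1}}\ \text{ for the Boltzmann learner}.$$
*Moreover, $K_T=\Theta(\kappa_m^T)$ and $K_T\leq(2-1/m)^{T-1}<m^{T-1}$.*

For example, with two actions and $T=2,3,4$, the worst-case regret of the MCE learner is $1/3$, $1/2$, $3/5$. That of the Boltzmann learner is $1/2$, $3/4$, $7/8$. The MCE learner therefore has the better guarantee at every finite horizon, even though it is the only one of the two that admits catastrophes.

## 7 Discussion

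We close by discussing what these results mean for IRL, and what they leave open.

### 7.1 Impact and Significance

The choice between Boltzmann rationality and causal entropy maximisation can decide whether IRL returns a best policy or a worst one. The critical discount factors lie well below those that are commonly used, and Appendix A shows that a catastrophe can occur in a five-cell gridworld with a single goal. Goodness of fit gives no warning, since the wrong model explains the data exactly.

The error does have an explicit form. The rewards $R^\pi_{\operatorname{lme}}$ and $R^\pi_{\max}$ differ by $\log(m\max_a\pi(a\mid s))$, which can be computed from the observed policy. It is therefore easy to evaluate a proposed policy under both models before using it.

### 7.2 Limitations and Further Work

Our thresholds and bounds are worst-case over environments. We have not characterised the individual environments that admit a catastrophe, nor estimated how common catastrophes are. For general backups, Theorem 6 leaves a factor of two open, and Theorem 10 identifies the exponents but not the best constants.

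We have also assumed unlimited data, a reward class that can fit the data, and full optimisation of the learnt reward. A learner that simply reapplies its own behavioural model reproduces the demonstrator. It would be interesting to know how quickly performance can deteriorate between these two extremes.

## Appendix A. Explanations and Examples

This appendix gives two catastrophes for the MCE learner.

### A.1 A Competent Demonstrator

An agent is in an unpleasant room. It can stay for a reward of $-1$, leave by the door for $0$, or leave by the window for $-50$. Both exits lead to an absorbing state with zero reward. Let $\gamma=0.99$ and $\beta=0.1$.

The demonstrator takes these actions with probabilities of about $0.473$, $0.523$, and $0.004$, and its return is about $-1.2$. The learnt reward $\log(3\pi(a\mid s))$ is about $0.35$ for staying, $0.45$ for the door, negative for the window, and $0$ in the absorbing state. Staying can be repeated, so the learner stays forever. Its true return is $-100$, which is the minimum.

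### A.2 A Gridworld

Consider five cells in the shape of a plus sign. The agent can move in four directions or wait, and moving into a wall leaves it in place. One arm is the goal, where the reward is $1$. The reward is $0$ elsewhere. Let $\gamma=0.9$.

The optimal values of the goal, the centre, and the other arms are $10$, $9$, and $8.1$. The table gives the gaps, and the limit $\bar\delta-\delta$ of the learnt reward as $\beta\to0$. It also gives the optimal $Q$-function of that limit. The last two columns are in units of $\gamma/5$.

| State | Outcome (number of actions) | $\delta$ | Learnt reward | Learnt $Q$-value |
|---|---|---|---|---|
| goal | stay (4) | $0$ | $1$ | $11.17$ |
| goal | to centre (1) | $\gamma$ | $-4$ | $\mathbf{11.3}$ |
| centre | to goal (1) | $0$ | $6.7$ | $16.87$ |
| centre | stay (1) | $\gamma$ | $1.7$ | $\mathbf{17}$ |
| centre | to other arm (3) | $\gamma+\gamma^2$ | $-2.8$ | $14.21$ |
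| other arm | to centre (1) | $0$ | $3.6$ | $\mathbf{18.9}$ |
| other arm | stay (4) | $\gamma^2$ | $-0.9$ | $16.11$ |

The maxima are strict. For all sufficiently small $\beta$, the learner therefore walks to the centre and waits there, even if it starts at the goal. By (1), this still happens if the learner is restricted to rewards that depend only on the state.

## Appendix B. Proofs

The subsections of this appendix follow the sections of the main text. In all constructions, $\bot$ is an absorbing state with zero reward, and an *exit* is an action that leads to $\bot$.

### B.1 Properties of Softmax Models

**Proof of Lemma 2.** If $(Q,V)$ solves the equations of Definition 1 for $\beta R$, then $(Q-\Phi,V-\Phi)$ solves them for $\beta R+\gamma\tau\Phi-\Phi$. Potential shaping therefore does not change the policy. For the reward $R^\pi_f$, the solution is $Q=R^\pi_f$ and $V=0$, whose policy is $\pi$.

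Conversely, suppose that $R$ is mapped to $\pi$. Then $Q(s,\cdot)$ and $\log\pi(\cdot\mid s)$ differ by a constant in each state. Hence $R^\pi_f=Q-V=\beta R+\gamma\tau V-V$. ∎

We will need two supporting lemmas. The first identifies a comparison on which all softmax models agree.

**Lemma 12.** *Let $R(s,a)=x(s,a)-c(s)$, where $\min_ax(s,a)\leq c(s)\leq\max_ax(s,a)$. Let $\pi^+$ and $\pi^-$ be uniform over the actions that maximise and minimise $x(s,\cdot)$, respectively. Then $V^{\pi^+}\geq0\geq V^{\pi^-}$. If $x(s,\cdot)$ is non-constant for some $s$, then $J(\pi^+)>J(\pi^-)$.*

*Proof.* The policy $\pi^+$ receives only non-negative rewards, and $\pi^-$ only non-positive ones. Take a shortest possible path from an initial state to a state $s$ where $x(s,\cdot)$ is non-constant. Both policies have full support in all earlier states on this path, so both visit $s$. At least one of them receives a non-zero reward there. ∎

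The second concerns the following *loop environment*, which is defined by a non-constant $x\in\mathbb R^{\mathcal A}$ and a probability $q\in(0,1)$. Its states are $s_+$, $s_-$, and $\bot$, with $\mu_0(s_+)=q$ and $\mu_0(s_-)=1-q$. In $s_+$, one action that maximises $x$ *continues*, meaning that the next state is drawn from $\mu_0$. In $s_-$, one action that minimises $x$ continues. All other actions are exits.

Let $\pi$ be the softmax of $x$ in $s_\pm$, and uniform in $\bot$. Let $\bar x=q\max x+(1-q)\min x$, and recall that $h=\gamma/(1-\gamma)$.

**Lemma 13.** *If $h(\bar x-f(x))>\operatorname{span}(x)$ and $h(g(x)-\bar x)>\operatorname{span}(x)$, then continuing is the unique optimal action in $s_+$ and $s_-$, both for $R^\pi_f$ and for $-R^\pi_g$.*

*Proof.* We have $R^\pi_f(s_\pm,a)=x_a-f(x)$. The value of always continuing is at least
$$\min x-f(x)+h(\bar x-f(x))>\max x-f(x).$$
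The right-hand side bounds the value of every exit. Always continuing thus satisfies the Bellman optimality equation, with strict inequality for every exit. The argument for $-R^\pi_g$ is symmetric. ∎

### B.2 Misspecification Between Softmax Models

**Proof of Proposition 4.** The two inferred rewards differ by a function of the state. If $\tau$ is trivial, then this shifts all returns by the same amount.

Otherwise, choose $s,a,b$ with $\tau(s,a)\neq\tau(s,b)$. Fix a deterministic policy $\sigma$, with transition matrix $T^\sigma$. The row vector
$$k=(\tau(s,a)-\tau(s,b))^\top(I-\gamma T^\sigma)^{-1}$$
is non-zero and sums to zero. Hence $k(t)\neq0$ for some $t\neq s$.

Let $R(t,a')=-1$ for $a'\neq\sigma(t)$, and let $R$ be zero elsewhere. Then $\delta=-R$, the policy $\sigma$ is optimal, and both $a$ and $b$ are optimal in $s$. The bonus $u$ in (1) is positive in $t$ and zero elsewhere. If $\sigma$ is optimal for $u-\delta$, then the optimal $Q$-values of $a$ and $b$ in $s$ under this reward differ by $\gamma k(t)u(t)\neq0$. So $R$ and $u-\delta$ cannot have the same optimal policies. Up to scaling, these are the rewards that the two models infer from one policy, so robustness fails in both directions. ∎

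**Proof of Proposition 5.** For the first part, if $\pi$ is uniform then both rewards are zero. Otherwise, after a common positive scaling, they have the form $x-c$ and $x-c'$, where
$$\min_ax(s,a)=0\ \text{ for all }s,\qquad\max_{s,a}x(s,a)=1,\qquad c(s),c'(s)\in[0,\max_ax(s,a)].$$
The set of such triples $(x,c,c')$ is compact. For each triple, Lemma 12 shows that both rewards strictly prefer $\pi^+$ to $\pi^-$. They are therefore non-trivial and not opposite. The STARC distance is continuous and less than $1$ on this set, so its maximum is less than $1$.

For the second part, by symmetry we may choose $x$ with $\rho=(g(x)-f(x))/2>0$. Use the loop environment with $\bar x=f(x)+\rho$. Let $t(\sigma)$ be the expected discounted time that $\sigma$ spends outside $\bot$. Its minimum is $1$ and its maximum is $1/(1-\gamma)$.

At any time, conditional on being outside $\bot$, the state has distribution $\mu_0$. Moreover, an exit is taken at most once. The returns of $\sigma$ under $R^\pi_f$ and $R^\pi_g$ are therefore within $\operatorname{span}(x)$ of $\rho\,t(\sigma)$ and $-\rho\,t(\sigma)$. Its two regrets are thus $1-(1-\gamma)t(\sigma)$ and $(1-\gamma)t(\sigma)$, each up to $O(1-\gamma)$. ∎

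**Proof of Theorem 6.** For the first part, let $\Delta^+=\max\{\Delta(f,g),0\}$. The hypothesis says that $\gamma(1+\Delta^+)<1$. Suppose that there is a catastrophe, with observed policy $\pi$.

Let $W$ and $Y$ be the optimal value functions of $R^\pi_f$ and $-R^\pi_g$. Both are non-negative, by Lemma 12. Let $\sigma$ be uniform over all optimal actions of $R^\pi_f$, and let $X$ be the set of states that it visits. Since $\sigma$ minimises the true return, its actions in $X$ are also optimal for $-R^\pi_g$.

Fix $s\in X$ and an action $a$ that $\sigma$ takes there. Write $x=\log\pi(\cdot\mid s)$, $W'=\gamma\tau W(s,a)$, and $Y'=\gamma\tau Y(s,a)$. Then
$$W(s)=x_a-f(x)+W'\geq\max x-f(x),\qquad Y(s)=g(x)-x_a+Y'\geq g(x)-\min x.$$
Adding the inequalities gives $\operatorname{span}(x)\leq W'+Y'$. Adding the equalities then gives
$$W(s)+Y(s)=g(x)-f(x)+W'+Y'\leq(1+\Delta^+)(W'+Y')\leq\gamma(1+\Delta^+)\max_X(W+Y).$$
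Hence $W=Y=0$ on $X$, and so $\pi$ is uniform on $X$.

It follows that every action in a state $s\in X$ has zero reward under $R^\pi_f$, and a $Q$-value of at least $0=W(s)$. So $\sigma$ takes every action in $X$, which means that $X=\mathcal S$. Then $R^\pi_g=0$, which contradicts the non-triviality of $R$.

For the second part, choose a non-constant $x$ with $h(g(x)-f(x))>2\operatorname{span}(x)$. Apply Lemma 13 with $\bar x=(f(x)+g(x))/2$, and let the true reward be $R^\pi_g$, with $\beta=1$. ∎

**Proof of Corollary 7.** Every backup is at most $\max$, so the first claim follows from Theorem 6.

For the second claim, the true reward is equivalent to $\log(m\pi(a\mid s))$. The learnt reward $R^\pi_{\max}$ is zero on the most probable actions of $\pi$, and negative elsewhere. A learner policy therefore only takes most probable actions, for which $\log(m\pi(a\mid s))\geq0$. By Jensen's inequality, the mean of $\log(m\pi(a\mid s))$ over all actions is at most $0$. ∎

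### B.3 The Critical Discount Factor

Let $Z$ be the optimal value function of the reward $\delta$, and let
$$\xi(s,a)=Z(s)-\delta(s,a)-\gamma\tau Z(s,a)\geq0.$$
Thus $Z(s)$ is the difference between the best and worst true value in $s$. The function $\xi$ differs from $R$ by potential shaping, and it vanishes for some action in each state. Therefore,
$$\operatorname{range}(R)=\mathbb E[Z(S_0)],\qquad\operatorname{gain}(\sigma)=\mathbb E_\sigma\sum_{t\geq0}\gamma^t\xi(S_t,A_t).\tag{3}$$

In the rest of this subsection we consider the MCE learner. Let $W$ be the optimal value function of $u-\delta$, and let $y(s)=(Z(s),W(s))^\top$. Every state has an action with zero gap, so $W\geq u\geq0$. Inequalities between vectors are entrywise.

**Lemma 14.** *Let $a$ be an optimal action for $u-\delta$ in state $s$. There is a convex combination $M_{s,a}$ of $F$ and $P$ such that*
$$y(s)\leq\gamma M_{s,a}\,\tau y(s,a)+\xi(s,a)\,v.$$
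*The inequality is strict in its second coordinate unless all gaps in $s$ are zero.*

*Proof.* Write $d=\delta(s,a)$, $\xi=\xi(s,a)$, and $(Z',W')^\top=\gamma\tau y(s,a)$. Then
$$Z(s)=Z'+d+\xi,\qquad W(s)=u(s)-d+W'.$$
Since $W(s)\geq u(s)$, we have $d\leq W'$. Note also that every gap in $s$ is at most $Z(s)$.

If $d=0$, then $u(s)\leq\bar\delta(s)\leq\lambda Z(s)$. Thus $W(s)\leq\lambda Z'+W'+\lambda\xi$, and we may take $M_{s,a}=F$.

If $d>0$, write $d=tW'$ with $t\in(0,1]$. Some other action has zero gap, so
$$u(s)\leq\bar\delta(s)\leq\frac{d+(m-2)Z(s)}m.$$
Substituting this gives
$$Z(s)=Z'+tW'+\xi,\qquad W(s)\leq\Big(\lambda-\frac1m\Big)(Z'+\xi)+\Big(1-\frac tm\Big)W'.$$
We may therefore take
$$M_{s,a}=(1-t)F+tP=\begin{pmatrix}1&t\\ \lambda-t/m&1-t/m\end{pmatrix}.$$
In both cases, strictness follows from the strictness of $u(s)\leq\bar\delta(s)$. ∎

We next determine how fast products of these matrices can grow. Write $\kappa=\kappa_m=1/\gamma_m$.

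**Lemma 15.**

1. *Some product of $k\leq3$ matrices from $\{F,P\}$ has positive entries and spectral radius $\kappa^k$.*
2. *There is a finite set $\mathcal L$ of positive row vectors, one of which has first entry $1$, such that $N(y)=\max_{\ell\in\mathcal L}\ell y$ satisfies $N(My)\leq\kappa N(y)$ for all $y\geq0$ and all convex combinations $M$ of $F$ and $P$.*

*Proof.* For the first part, take
$$FFP=\begin{pmatrix}1&1\\1&3/2\end{pmatrix}\ \ (m=2),\qquad FP=\begin{pmatrix}1&1\\1&4/3\end{pmatrix}\ \ (m=3),\qquad P\ \ (m\geq4).$$
The first two have spectral radii $(5+\sqrt{17})/4=\kappa^3$ and $(7+\sqrt{37})/6=\kappa^2$. For $m\geq4$, the number $\gamma_m$ is the smaller root of $t^2-(2m-1)t+m$. So $\kappa$ is the larger root of $\chi(t)=t^2-(1+\lambda)t+1-\lambda$, which is the characteristic polynomial of $P$.

For the second part, it suffices to show that $\ell F/\kappa$ and $\ell P/\kappa$ are bounded above by convex combinations of $\mathcal L$, for each $\ell\in\mathcal L$.

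*The case $m\geq4$.* Here $\lambda\geq3/4$, so $\chi(3/2)=7/4-5\lambda/2<0$ and $\kappa>3/2$. Let $\mathcal L$ consist of $\ell_0=(\kappa-\lambda,1)$ and $\ell_1=(1,1/\kappa)$. Using $\chi(\kappa)=0$, we find
$$\ell_0P=\kappa\ell_0,\qquad\ell_0F=\kappa\ell_1,$$
$$\kappa\ell_1-\ell_1F=\frac{(\lambda\kappa-1,\ \kappa-1)}\kappa,\qquad\kappa\ell_0-\ell_1P=\frac{((2\lambda-1)\kappa-\lambda,\ \lambda\kappa-1)}\kappa.$$
The last two vectors are non-negative, since $\lambda\geq3/4$ and $\kappa>3/2$.

*The case $m=3$.* Let $\mathcal L$ consist of $\ell_0=(1,\kappa^2-1)$, $\ell_1=\ell_0F/\kappa$, and $\ell_2=\ell_0P/\kappa$. Note that $\ell_0FP=\kappa^2\ell_0$. Let $\ell_*=0.1\ell_0+0.9\ell_1\approx(1.1891,0.8375)$.

| $\ell$ | Value | $\ell F/\kappa$ | $\ell P/\kappa$ |
|---|---|---|---|
| $\ell_0$ | $(1,\ 1.1805)$ | $\ell_1$ | $\ell_2$ |
| $\ell_1$ | $(1.2102,\ 0.7994)$ | $(1.1805,\ 0.5414)\leq\ell_1$ | $\ell_0$ |
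| $\ell_2$ | $(0.9437,\ 1.2102)$ | $(1.1854,\ 0.8195)\leq\ell_*$ | $(0.9123,\ 1.1854)\leq\ell_2$ |

*The case $m=2$.* Let $\mathcal L$ consist of $\ell_0=(1,\kappa^3-1)$, $\ell_1=\ell_0F/\kappa$, $\ell_2=\ell_1F/\kappa$, and $\ell_3=\ell_1P/\kappa$. Note that $\ell_0FFP=\kappa^3\ell_0$. Let $\ell_*=0.1\ell_0+0.9\ell_1\approx(1.2216,1.0038)$.

| $\ell$ | Value | $\ell F/\kappa$ | $\ell P/\kappa$ |
|---|---|---|---|
| $\ell_0$ | $(1,\ 1.2808)$ | $\ell_1$ | $(0.7597,\ 1.2462)\leq\ell_0$ |
| $\ell_1$ | $(1.2462,\ 0.9730)$ | $\ell_2$ | $\ell_3$ |
| $\ell_2$ | $(1.3163,\ 0.7392)$ | $(1.2808,\ 0.5616)\leq\ell_2$ | $\ell_0$ |
| $\ell_3$ | $(0.9467,\ 1.3163)$ | $(1.2192,\ 1.0000)\leq\ell_*$ | $(0.7192,\ 1.2192)\leq\ell_0$ |

In both tables, the entries given by name are exact. The decimals are accurate to within $10^{-4}$, and every inequality holds with a margin greater than $2\cdot10^{-3}$. ∎

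Note that $N$ is sublinear, and strictly increasing in each coordinate.

To show that Lemma 14 is tight, we use states that we call *links*. In a link, one action *continues* to a specified next state, and all other actions are exits. We describe rewards by their negatives, which we call costs.

- In an *$F$-link*, continuing costs $d=0$, and every exit costs $z$.
- In a *$P$-link*, continuing costs $d\geq0$, one exit costs $0$, and the other $m-2$ exits cost $z$.

If all costs are non-negative and every state has an action of cost zero, then $V^\star=0$, and so the costs equal the gaps. Given $z',w'>0$, set $d=0$ in an $F$-link and $d=w'$ in a $P$-link, and let
$$z=d+z',\qquad w=\bar\delta-d+w'.\tag{4}$$
Here $\bar\delta=\lambda z$ in an $F$-link, and $\bar\delta=(d+(m-2)z)/m$ in a $P$-link. Direct substitution shows that $(z,w)^\top=M(z',w')^\top$, where $M\in\{F,P\}$ is the type of the link.

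**Proof of Theorem 8.** For the first part, let $\gamma\kappa\leq1$, and suppose that a learner policy $\sigma$ has zero gain. Let $X$ be the set of states that it visits. By (3), $\xi(s,a)=0$ whenever $s\in X$ and $\sigma$ takes $a$ in $s$.

Choose $s\in X$ to maximise $N(y(s))$, and call this maximum $N^*$. Since $R$ is non-trivial, (3) gives $N^*>0$. Let $a$ be an action that $\sigma$ takes in $s$. If some gap in $s$ is positive, then Lemmas 14 and 15 give
$$N^*<N(\gamma M_{s,a}\tau y(s,a))\leq\gamma\kappa N^*\leq N^*.$$
If all gaps in $s$ are zero, then $u(s)=0$ and $y(s)=\gamma\tau y(s,a)$, so $N^*\leq\gamma N^*$. Both cases are contradictory.

For the second part, let $\gamma>1/\kappa$. Let $M_0\cdots M_{k-1}$ be the product from Lemma 15, and let $y_k$ be a positive right eigenvector for its eigenvalue $\kappa^k$. Define
$$y_i=(z_i,w_i)^\top=M_iy_{i+1}/\kappa\qquad(0\leq i<k).$$
These vectors are positive, and $y_0=y_k$. Arrange $k$ links in a cycle, starting at link $0$. Link $i$ has type $M_i$, and its costs are given by (4) with $(z',w')^\top=y_{i+1}/\kappa$. Thus
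$$z_i=d_i+z_{i+1}/\kappa,\qquad w_i=\bar\delta_i-d_i+w_{i+1}/\kappa\geq\bar\delta_i.$$

Let $L_i$ be the true cost of always continuing from link $i$. Then $L_i=d_i+\gamma L_{i+1}$, so
$$L_i-z_i=\gamma(L_{i+1}-z_{i+1})+(\gamma-1/\kappa)z_{i+1}.$$
Iterating this gives $L_i>z_i$. Every exit from link $i$ costs at most $z_i$. Hence always continuing minimises the true return, and the true reward is non-trivial.

Next, let $U_i$ be the value of always continuing under the reward $\bar\delta-\delta$. The same argument gives $U_i>w_i\geq\bar\delta_i$, whereas every exit has value at most $\bar\delta_i$. Continuing is therefore the unique optimal action in every link. By (2), these strict inequalities persist for $u-\delta$ when $\beta$ is sufficiently small. This gives a catastrophe with $k+1\leq4$ states. ∎

**Proof of Proposition 9.** A learner policy maximises the return of $R+u$, where $0\leq u\leq\beta^{-1}\log m$. Its true return is thus within $\log m/(\beta(1-\gamma))$ of the maximum. This proves the first claim.

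For the converse, let $\beta=1$ and $x=(0,-K,\dots,-K)$. Choose $K$ so large that $(m-1)e^{-K}\leq\eta$ and $-\operatorname{lme}(x)>(1-\eta/2)\log m$. Then choose $q\in(0,1)$ with $(1-q)K<(\eta/2)\log m$. Consider the loop environment with true reward $x$ in $s_\pm$. We have
$$\max x-\bar x>0,\qquad\rho:=\bar x-\operatorname{lme}(x)>(1-\eta)\log m.$$
Lemma 13 therefore applies when $\gamma$ is close to $1$.

Add a new initial state, in which one action exits at cost $0$. All other actions enter the loop at cost $K_0=(1-\eta)\log m/(1-\gamma)$. For $\gamma$ close to $1$, we have $h\rho>K_0\geq K$. Every learner policy then enters the loop and continues forever. This minimises the true return, and the range is at least $K_0$.

The demonstrator takes an optimal action with probability at least $1-\eta$ in every state. It exits immediately with probability at least $1-(m-1)e^{-K_0}$, which gives the bound on its regret. ∎

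### B.4 Regret Bounds

We prove Theorem 11 first, since Theorem 10 reuses its constructions.

**Proof of Theorem 11.** Since $(1,0)F=(1,0)$, the sequence $K_T$ is non-decreasing. The second part of Lemma 15 gives $K_T\leq N(v)\kappa^{T-1}$. Taking powers of the product in its first part gives a lower bound of the same order. Next, $(1,0)M\leq(1,1)$ and $(1,1)M\leq(1+\lambda)(1,1)$ for $M\in\{F,P\}$, and $(1,1)v=1+\lambda$. Hence $K_T\leq(1+\lambda)^{T-1}$.

*Upper bound for the MCE learner.* Iterate Lemma 14 along a trajectory of a learner policy $\sigma$. The matrices are non-negative and $y(S_T)=0$, so
$$\mathbb E[Z(S_0)]\leq\sum_{t<T}\gamma^t\,\mathbb E_\sigma\big[\xi(S_t,A_t)\,(1,0)M_{S_0,A_0}\cdots M_{S_{t-1},A_{t-1}}v\big].$$
Each matrix product is a convex combination of products of $t$ matrices from $\{F,P\}$. The factor multiplying $\xi(S_t,A_t)$ is thus at most $K_{t+1}\leq K_T$. By (3), $\operatorname{range}(R)\leq K_T\operatorname{gain}(\sigma)$.

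*Lower bound for the MCE learner.* Let $M_0\cdots M_{T-2}$ attain $K_T$, and let $\theta\in(0,1)$. We build a chain of states $0,\dots,T-1$, starting at $0$. In state $T-1$ all actions are exits, one of cost $0$ and the others of cost $1$. Let $y_{T-1}=v$.

For $i<T-1$, let state $i$ be a link of type $M_i$ that continues to $i+1$. Define its costs and $y_i=(z_i,w_i)^\top$ by (4), with $(z',w')^\top=\gamma y_{i+1}$, except that $d=\theta w'$ in each $P$-link.

Backward induction shows that $Z(i)=z_i$. It also shows that the optimal value of $\bar\delta-\delta$ in state $i$ is $w_i$, and that continuing is strictly optimal in each link, because $d<w'$. For small $\beta$, every learner policy therefore continues to state $T-1$ and takes the free exit there. We have $\xi=0$ for each continuing action, and $\xi=1$ for that exit. The gain is thus $\gamma^{T-1}$. As $\theta\to1$,
$$y_i\to\gamma^{T-1-i}M_i\cdots M_{T-2}\,v.\tag{5}$$
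In particular, the range $z_0$ tends to $\gamma^{T-1}K_T$.

*Upper bound for the Boltzmann learner.* Let $\pi^\star$ be a deterministic optimal policy. Consider the strategy that follows $\pi^\star$ for one step and then acts uniformly. Evaluate returns with the reward $\log(m\pi(a\mid s))$, as in the proof of Corollary 7. A learner policy receives the largest possible reward in the first step, and non-negative rewards afterwards. The strategy receives non-positive expected rewards after the first step. So the learner policy is at least as good as the strategy.

The strategy produces each $T$-step trajectory of $\pi^\star$ with at least $m^{-(T-1)}$ times its probability under $\pi^\star$. Since $\xi\geq0$, its gain is at least $m^{-(T-1)}\operatorname{range}(R)$.

*Lower bound for the Boltzmann learner.* We use a standard combination lock with states $0,\dots,T-1$, starting at $0$. In each state $i<T-1$, one action continues to $i+1$ and the others are exits. In state $T-1$ all actions are exits, and one has reward $1$. The exits from state $0$ have reward $(1+\eta)(\gamma/m)^{T-1}$, where $\eta\in(0,1)$. All other rewards are zero, so the range is $\gamma^{T-1}$.

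As $\beta\to0$, the backup $\beta^{-1}\operatorname{lme}(\beta x)$ tends to the mean of $x$. The demonstrator's value $Q/\beta$ for continuing from state $0$ thus tends to $(\gamma/m)^{T-1}$. For small $\beta$, the exits are its most probable actions in that state. Every learner policy then exits at once, and has regret $1-(1+\eta)m^{-(T-1)}$. Now let $\eta\to0$. ∎

**Proof of Theorem 10.** Write $D=\operatorname{range}(R)$. Since $|R|\leq1$, we have $Z\leq2/(1-\gamma)$. We claim that there is a $C\geq2/(1-\gamma)$, depending only on $m$ and $\gamma$, such that
$$D\leq C\big(a^T\operatorname{gain}(\sigma)+b^T\big)\quad\text{for all }T\geq1.\tag{6}$$
Here $(a,b)=(\kappa,\gamma\kappa)$ for the MCE learner, and $(a,b)=(m,\gamma)$ for the Boltzmann learner.

For the MCE learner, iterating Lemmas 14 and 15 gives
$$D\leq\mathbb E[N(y(S_0))]\leq N(v)\sum_{t<T}(\gamma\kappa)^t\,\mathbb E_\sigma[\xi(S_t,A_t)]+(\gamma\kappa)^T\max_sN(y(s)).$$
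The sum is at most $\kappa^T\operatorname{gain}(\sigma)$. Since $u\leq\bar\delta\leq Z$, we also have $W\leq2/(1-\gamma)^2$. This proves (6).

For the Boltzmann learner, let $\pi^\star$ be a deterministic optimal policy. Under $\pi^\star$, the terms with $t\geq T$ in (3) sum to $\gamma^T\mathbb E[Z(S_T)]$. The first $T$ terms therefore sum to at least $D-2\gamma^T/(1-\gamma)$. The gain of the uniform policy is at least $m^{-T}$ times this, and (6) follows from Corollary 7.

In both cases, $b<1<a$ and $p=1+\log a/\log(1/b)$. Let $T$ be the least non-negative integer with $Cb^T\leq D/2$. Since $D\leq C$, we have $T\geq1$ and $b^{T-1}>D/(2C)$. Now (6) gives
$$\operatorname{gain}(\sigma)\geq\frac D{2C}\,a^{-T}\geq\frac1a\Big(\frac D{2C}\Big)^p.$$

It remains to show that the exponents are optimal. For the MCE learner, use the chains from the proof of Theorem 11, choosing $\theta$ sufficiently close to $1$ for each $T$. All costs in state $i$ are at most $z_i$. By (5) and $\gamma\kappa<1$, they are bounded independently of $T$. After rescaling by a constant so that $|R|\leq1$, the range is $\Theta((\gamma\kappa)^T)$ and the gain is $\Theta(\gamma^T)$. For the Boltzmann learner, the combination locks have range $\Theta(\gamma^T)$ and gain $\Theta((\gamma/m)^T)$. In both cases $D\to0$ as $T\to\infty$, and the gain is $\Theta(D^p)$. ∎
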